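# From Trajectories Back to Points: Pooling Hides a Brownian Event Only in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporally pooled embedding is a function of the occupation measure of a signal. Zhu et al. proved that a fixed smooth pooled encoder cannot reliably tell an event from a twin recorded under the same condition. We ask whether the information is absent from the occupation measure or merely missed by the encoder. For two correlated Brownian readings on a $d$-dimensional torus, the answer changes between $d=1$ and $d=2$. Let the query keep its whole path, let each candidate keep its exact occupation measure over a window longer by $S$, and allow every measurable score. For $d=1$, the error is bounded away from zero for each $S>0$, and the accuracy is at most $1/2+O(S^{-1/3})$. Both bounds are uniform in the window length. For $d\ge2$, accuracy one is attained on every window. For $d\ge3$, the query can be pooled too: explicit smooth points in $\mathbb R^{2J}$, compared by cosine similarity, have error exponentially small in $J$.

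## 1 Introduction

Multimodal aligners commonly average each sensor stream over time and compare the resulting *points*. Zhu et al. [1] test this design on *twin events*, which are distinct recordings made under one condition. They show that the occupation measures of twins share a limit. They also show that the accuracy of a fixed, smooth, finite-dimensional pooling stalls below one, while time-locked trajectories succeed.

Those theorems fix the encoder and lengthen the window. An occupation measure, however, has fluctuations at infinitely many spatial scales, and such an encoder reads only finitely many averages of it. This leaves a more basic question:

***Does pooling destroy the identity of an event, or does the identity survive in the fine structure of the occupation measure?***

We answer it for correlated Brownian readings.

- **In dimension one, pooling loses the event.** No score is reliable, even if the query is not pooled. All that is required is that the candidate's window extend beyond the query's by a fixed amount, however small (Theorem 1).
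- **From dimension two on, pooling keeps the event.** The true pair and the twin pair have mutually singular laws, for every positive correlation and every window (Theorem 2).
- **From dimension three on, ordinary points suffice.** We construct smooth pooled unit vectors whose cosine similarity identifies the event with arbitrarily small error (Theorem 3).

Theorem 1 is the main result. Two boundary cases remain open: exactly coinciding windows for $d=1$, and a pooled query for $d=2$.

## 2 Related Work

**Dependence between unordered samples.** For i.i.d. pairs, detecting dependence from two empirical measures is the broken sample problem. Bai and Hsing [2] gave an impossibility condition, and Jiao, Wu and Xu [3] found the sharp criterion. For Gaussian pairs with a fixed correlation below one, reliable detection is impossible in every fixed dimension. These lower bounds use a sum over permutations of independent samples, which a continuous path does not provide. For paths we find a threshold in the dimension.

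**What an occupation measure determines.** Warren and Yor [4] and Aldous [5] describe linear Brownian paths conditioned on their local times. Dremaux [6] proves that the conditioned process is singular to Brownian motion. Theorem 1 shows that, on the circle, any amount of independent Brownian noise gives it a nonsingular part. Pemantle, Peres, Pitman and Yor [7] recover the endpoint from the occupation measure when $d\ge2$, and the whole path when $d\ge4$. Theorem 2 is therefore to be expected for $d\ge4$, and our planar proof uses the same facts about cut points as theirs. Troscheit [8] distinguishes Brownian images of different time measures by correlation integrals. The Itô decomposition behind Theorem 3 is due to Yor [9] and Calais and Yor [10]. None of these works compares the occupation measure with a second, correlated path.

**Low-degree bounds and composition.** Hsieh et al. [11] turn low-degree bounds into total variation bounds by using noise to damp high degrees. We use that idea at every time scale, in an induction that gives estimates independent of the spatial resolution. The induction also uses the composition argument for approximate max-information [12]. It is linked to occupation measures by the classical rearrangement of exits of a Markov chain [13].

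## 3 One Dimension Forgets, Two Remember

### 3.1 The Best Possible Event Accuracy

Fix $0<\rho<1$. Let $X,Y$ be standard Brownian motions on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with independent uniform starting points and
$$d\langle X^a,Y^b\rangle_t=\rho\,\mathbf 1_{a=b}\,dt .$$
They are the two modalities of one event. The twin $Y'$ is an independent copy of $Y$, as in the shared-condition regime of [1]. Simultaneous increments of $X$ and $Y$ have correlation $\rho$, so their event gap in the sense of [1] is $\rho$.

The query is the path of $X$ on $[0,T]$. The candidates are
$$L^Y=\int_0^{T+S}\delta_{Y_t}\,dt\qquad\text{and}\qquad L^{Y'}=\int_0^{T+S}\delta_{Y'_t}\,dt .$$
We call $S\ge0$ the *overhang*. Two windows of equal length, offset by $S$, give the same problem. Define
$$p^*(T,S)=\sup_{s}\ \Pr\big[s(X,L^Y)>s(X,L^{Y'})\big],$$
where $s$ ranges over all measurable scores. This bounds the accuracy of every pooled encoder, even one that is discontinuous, infinite-dimensional or chosen according to $T$.

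Let $\delta(T,S)$ be the total variation distance between the laws of $(X,L^Y)$ and $(X,L^{Y'})$. Then
$$\delta\ \le\ p^*\ \le\ \min\Big\{\tfrac12+\delta,\ 1-\tfrac12(1-\delta)^2\Big\}.\tag{1}$$
Supp. A proves this and the three theorems below.

### 3.2 One Dimension Stalls at Every Resolution

**Theorem 1 (Pooling hides the event).** *Let $d=1$.*

*(i) There is $C=C(\rho)$ such that $\delta(T,S)\le CS^{-1/3}$ for all $T,S>0$.*

*(ii) For each $S>0$ there is $c=c(\rho,S)>0$ such that $\delta(T,S)\le1-c$ for all $T>0$.*

By (1), the accuracy is at most $\frac12+CS^{-1/3}$ and at most $1-c^2/2$. Neither bound depends on $T$, although the fraction of the event observed by the query tends to one.

The proof replaces $Y$ by a random walk that reads its steps from a stack of arrows at each site. Visit counts do not depend on the order of the early arrows in a stack. So, for a short stretch of the walk, the later arrows act as a mask. We show that the mask works uniformly in the mesh size.

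### 3.3 Two Dimensions Keep the Event

**Theorem 2 (Pooling keeps the event).** *Let $d\ge2$, $T>0$ and $S\ge0$. Then $\delta(T,S)=1$, and some score has accuracy exactly one.*

In the plane the range has cut points, and the mass on one side of a cut point tells the time at which it was visited. The occupation measure thus contains infinitely many time-stamped readings that can be checked against the query.

## 4 Spectral Points: From Trajectories Back to Points

**Band energies.** Fix a smooth, even, nonzero function $a:\mathbb R^d\to[0,\infty)$ supported in $\{1\le|\xi|\le2\}$. For a finite measure $L$ on $\mathbb T^d$, write $\hat L(k)=\int e^{-2\pi ik\cdot y}L(dy)$ and set
$$\theta_M(L)=\frac{M^{1-d}}{\hat L(0)^{1/2}}\sum_{k\in\mathbb Z^d}a(k/M)\Big(\pi^2|k|^2|\hat L(k)|^2-\hat L(0)\Big).\tag{2}$$
This measures the fluctuation of the spectral energy at frequencies of order $M$.

**The point.** For scales $M_1<\dots<M_J$, put
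$$z(L)=J^{-1/2}\big(\cos\theta_{M_j}(L),\ \sin\theta_{M_j}(L)\big)_{j\le J}.$$
For a given window, this unit vector is a smooth function of finitely many time averages. It therefore has the form (A0) assumed in [1].

**Theorem 3 (Points separate twins).** *Let $d\ge3$, $T>0$, $S\ge0$ and $L^X=\int_0^T\delta_{X_t}dt$. There is $c=c(a,d,\rho,S/T)>0$ such that, for every $J$, suitable scales give*
$$\Pr\big[\langle z(L^X),z(L^Y)\rangle\le\langle z(L^X),z(L^{Y'})\rangle\big]\le2e^{-cJ}.$$

The scales depend on the window, so this is consistent with the theorems of [1]. It shows that for $d\ge3$ the limitation lies in the resolution of the encoder.

## 5 Conclusion

For Brownian readings, whether pooling loses an event depends on the dimension of what is pooled. In dimension one, a fixed overhang defeats every score. In higher dimensions the event can be identified without error, and from dimension three on, cosine similarity between points comes arbitrarily close to doing so.

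## References

[1] Y. Zhu, G. Liu, J. Lei, L. Wei, C. Yuen. From points to trajectories: Rethinking multimodal alignment for physical events. arXiv, November 2026.

[2] Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[3] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited. arXiv:2503.14619.

[4] J. Warren, M. Yor. The Brownian burglar: conditioning Brownian motion by its local time process. *Sém. Probab.* XXXII, 1998.

[5] D. Aldous. Brownian excursion conditioned on its local time. *Electron. Commun. Probab.* 3, 1998.

[6] A. Dremaux. Singularity of the loops within a cable-graph loop-soup conditioned by its occupation time. arXiv:2512.05086.

[7] R. Pemantle, Y. Peres, J. Pitman, M. Yor. Where did the Brownian particle go? *Electron. J. Probab.* 6, 2001.

[8] S. Troscheit. Distinguishing sets and measures from their planar Brownian images. arXiv:2610.16339.

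[9] M. Yor. Renormalisation et convergence en loi pour les temps locaux d'intersection du mouvement brownien dans $\mathbb R^3$. *Sém. Probab.* XIX, 1985.

[10] J.-Y. Calais, M. Yor. Renormalisation et convergence en loi pour certaines intégrales multiples associées au mouvement brownien dans $\mathbb R^d$. *Sém. Probab.* XXI, 1987.

[11] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[13] P. Diaconis, D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.* 8, 1980.

[14] P. Révész. *Random Walk in Random and Non-Random Environments*. World Scientific, 3rd ed., 2013.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

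[16] K. Burdzy. Cut points on Brownian paths. *Ann. Probab.* 17, 1989.

[17] K. Burdzy, G. Lawler. Non-intersection exponents for Brownian paths II. *Ann. Probab.* 18, 1990.

---

# Supplementary Material

## A Proofs

Sections A.1–A.4 prove Theorem 1. Sections A.5 and A.6 prove Theorems 2 and 3.

### A.1 Settings and notations

**Proof of (1).** The indicator of a set attaining the total variation distance has accuracy at least $\delta$. Making $Y$ independent of $X$ changes the accuracy by at most $\delta$, and symmetry then bounds it by $1/2$.

For the last bound, let $\mu_x$ be the minimum of the two measures $\mathrm{Law}(L^Y\mid X=x)$ and $\mathrm{Law}(L^Y)$, and let $|\mu_x|$ be its mass. Given $X=x$, the law of the two candidates dominates $\mu_x\otimes\mu_x$, so the error is at least $|\mu_x|^2/2$. Since $\mathbb E|\mu_X|=1-\delta$, Jensen's inequality finishes the proof. ∎

**The discrete model.** Let $K\ge3$ be odd. Attach independent fair signs $\omega_{x,1},\omega_{x,2},\dots$, called *arrows*, to each $x\in\mathbb Z_K$. A walk $W$ starts at $0$ and moves by $\omega_{x,j}$ at its $j$th departure from $x$. Its steps $\varepsilon_1,\varepsilon_2,\dots$ are independent fair signs.

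Put $m=\lceil(1-\rho^2)^{-1}\rceil$. A *query of length $t$* is $U=(\varepsilon_s)_{s\in\mathcal R}$, where the deterministic set $\mathcal R\subset\{1,\dots,t\}$ contains no $m$ consecutive integers. For an integer $N\ge1$ define
$$H_N(x)=\sum_{j\le N}\omega_{x,j},\qquad \lambda(t)=\sqrt t+\frac tK,\qquad g=\frac{\lambda(t)}N .$$
Let $\mathcal A_N$ be generated by $H_N$ and the arrows with $j>N$. Let $G_N$ be the event that the first $t$ steps leave no site more than $N$ times. Set
$$\Psi_N(u,\omega)=\frac{\Pr(U=u,\ G_N\mid\mathcal A_N)}{\Pr(U=u)} .$$
The event in the numerator depends only on the arrows with $j\le N$, so $\Psi_N$ is a function of $(u,H_N)$.

Let $\mathbb Q$ be the law under which $u$ is uniform and independent of $\omega$. Norms of functions of $(u,\omega)$ refer to $\mathbb Q$. The quantity to be bounded is
$$\mathrm{exc}_N(\beta)=\mathbb E_{\mathbb Q}(\Psi_N-\beta)_+ .$$
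In A.1–A.4, the constants $C,c$ depend only on $m$ and on the moment exponent in use, unless stated otherwise.

**Standard facts.** We use the following results.

- The maximal local time and the range of a $t$-step simple walk on $\mathbb Z$ have $L^p$ norms at most $C_p\sqrt t$. Its rescaled local time converges in law, uniformly in space, to Brownian local time [14]. The latter is continuous, and positive in the interior of the range.
- If $f=\sum_nf_n$ is the expansion by degree of a function of independent fair signs, then $\|f\|_p^2\le\sum_n(p-1)^n\|f_n\|_2^2$ for $p\ge2$. This is hypercontractivity [15].

Folding onto $\mathbb Z_K$ multiplies the maximal local time by at most $1+\text{range}/K$. Splitting time into pieces of length at most $K^2$ therefore gives, for every $p$,
$$\Pr(G_N^c)\le C_p\,g^p.\tag{S1}$$
The convergence of local times gives, for each $s>0$, a constant $c_s>0$ such that for large $K$
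$$\Pr\big(\lfloor sK^2\rfloor\text{ steps leave every site more than }c_sK\text{ times}\big)\ge c_s.\tag{S2}$$
Apply this with $s=1$ to consecutive pieces and use Chernoff's bound. For some $c_*>0$, all $\ell\ge1$ and large $K$,
$$\Pr\big(\lfloor\ell K^2\rfloor\text{ steps leave some site at most }c_*\ell K\text{ times}\big)\le Ce^{-c\ell}.\tag{S3}$$

### A.2 Rearrangement and composition

Both lemmas in this section are known in substance [13, 12]. We prove the forms we need.

**Lemma 1 (Rearrangement).** *Run the walk for a fixed number of steps, and let $n_x$ count its departures from $x$. Permuting the first $n_x-1$ arrows at each $x$ does not change $(n_x)$. In particular, the event $\{\min_xn_x>N\}$, and the vector $(n_x)$ on that event, are $\mathcal A_N$-measurable.*

*Proof.* Let $z$ be the original endpoint. Keep only the first $n_x$ arrows at each $x$. Exactly $n_x-\mathbf 1_{x=0}+\mathbf 1_{x=z}$ of the kept arrows point into $x$. Run the permuted walk until it reaches an empty stack. By this count, it stops at $z$, having used every arrow into and out of $z$.

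Suppose that all arrows into $y$ have been used and that the last arrow at some $x\ne z$ points to $y$. Then all arrows at $x$ have been used, and by the count so have all arrows into $x$. In the original walk, following last exits leads from every visited site to $z$. Hence every kept arrow is used. ∎

**Lemma 2 (Composition).** *Let $U_1,\dots,U_B$ be independent, let $Z$ be another variable, all with finitely many values, and let $E_0\supset\dots\supset E_B$ be events. For constants $\beta_i>0$ put*
$$p_i(u_{\le i},z)=\Pr(U_{\le i}=u_{\le i},\,Z=z,\,E_i),\qquad \eta_i=\sum_{u_{\le i},z}\big(p_i-\beta_i\,p_{i-1}\Pr(u_i)\big)_+ .$$
*Then*
$$\sum_{u,z}\Big(p_B-\Pr(z)\prod_i\beta_i\Pr(u_i)\Big)_+\le\sum_i\eta_i .$$

*Proof.* The ratio $k_i=p_i/p_{i-1}$, with $0/0=0$, is a sub-probability in $u_i$, and $p_B=p_0\prod_i k_i$. Replace $k_B,\dots,k_1$, in that order, by $\min\{k_i,\beta_i\Pr(u_i)\}$. Replacing $k_i$ removes mass at most $\eta_i$. The result is at most $\Pr(z)\prod_i\beta_i\Pr(u_i)$. ∎

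**Restarting.** In our applications, $U_i$ is the part of a query in the $i$th block of time. At the start of that block, recenter the unused arrows at the current position. They form fresh stacks, independent of the past. We mark objects built from these stacks and from $U_i$ with a prime.

Suppose that $E_{i-1}$, and $Z$ on $E_{i-1}$, are determined by the past and $\mathcal A'_N$. Conditioning on these gives
$$\Pr(u_{\le i},z,E_{i-1},G'_N)=\Pr(u_i)\,\mathbb E\big[\Psi'_N(u_i,\omega');\ u_{<i},z,E_{i-1}\big].$$
Since $E_i\subset E_{i-1}$, it follows that
$$\eta_i\le\mathrm{exc}'_N(\beta_i)+\Pr\big((G'_N)^c\big).\tag{S4}$$

### A.3 Deep stacks mask the query

The goal of this section is the following estimate, which is uniform in $K$ and $t$.

**Proposition 1 (Masking).** *There is $g_*=g_*(m)\in(0,1/16]$ such that every query satisfies $\mathrm{exc}_N(2)\le g^{20}$ whenever $g\le g_*$.*

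For $j=(j_x)\in\{0,\dots,N\}^{\mathbb Z_K}$, let $e^N_j$ be the product over $x$ of the elementary symmetric polynomials of degree $j_x$ in $\omega_{x,1},\dots,\omega_{x,N}$. These products form an orthogonal basis for the functions of $H_N$. Their squared norms are $\binom Nj:=\prod_x\binom N{j_x}$. Let $\Pi_n$ project onto total degree $|j|=n$.

Define
$$\kappa_n(x_1,\dots,x_n)=\mathbb E\Big[\sum_{s_1<\dots<s_n\le t}\ \prod_{l=1}^n\varepsilon_{s_l}\mathbf 1\{W_{s_l-1}=x_l\}\ \Big|\ U\Big].$$
Let $c_j(U)$ be the sum of $\kappa_{|j|}$ over the tuples that contain each $x$ exactly $j_x$ times. Put
$$\Phi_{N,n}=\sum_{|j|=n}c_j(u)\,e_j^N\Big/\binom Nj,\qquad\Phi_{N,0}=1 .$$
If $N\ge t$, then $G_N$ always holds, and averaging over the unused arrows gives $\mathbb E[e^N_j\mid U]=c_j(U)$. Thus
$$\Pi_n\Psi_N=\Phi_{N,n}\qquad(N\ge t).\tag{S5}$$

**Lemma 3 (Low degrees).** *For $1\le n\le9$, $N\ge16$ and $p\ge2$, we have $\|\Phi_{N,n}\|_p\le Cg^{n/2}$.*

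*Proof.* *Step 1 (a Fourier recursion).* Fix $k_1,\dots,k_n\in\frac{2\pi}K\mathbb Z_K$. Put $q_l=k_l+\dots+k_n$ and $q_{n+1}=0$. For $0\le l\le n$ let
$$\Theta_l(s)=\mathbb E\Big[e^{iq_{l+1}W_s}\sum_{s_1<\dots<s_l\le s}\ \prod_{h\le l}\varepsilon_{s_h}e^{ik_hW_{s_h-1}}\ \Big|\ U\Big].$$
Then $\Theta_n(t)$ is the Fourier transform $\hat\kappa_n(k)$. Each $\Theta_l(s)$ depends only on the revealed steps up to time $s$.

Let $A_s$ be the sum of those steps, and let $z(v,s)$ count the indices in $(v,s]\setminus\mathcal R$. Then $|\Theta_0(s)|=|\cos q_1|^{z(0,s)}$. For $l\ge1$ and $q=q_{l+1}$, separating the terms with $s_l=s$ gives
$$\Theta_l(s)=\Theta_l(s-1)\,\mathbb E[e^{iq\varepsilon_s}\mid U]+\Theta_{l-1}(s-1)\,\mathbb E[\varepsilon_se^{iq\varepsilon_s}\mid U].$$
The solution is
$$e^{-iqA_s}\Theta_l(s)=\sum_{v=1}^s(\cos q)^{z(v,s)}\,e^{-iqA_{v-1}}\,\Theta_{l-1}(v-1)\,\chi_v,\tag{S6}$$
where $\chi_v=\varepsilon_v$ for $v\in\mathcal R$, and $\chi_v=i\sin q$ otherwise.

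*Step 2 (one factor per frequency).* Put
$$w(q)=\min\{\sqrt t,\ |\sin q|^{-1}\},\qquad I_l^2=\sum_{s=0}^t\|\Theta_l(s)\|_p^2 .$$
Since $z(v,s)\ge\lfloor(s-v)/m\rfloor$, we have $|\cos q|^{z(v,s)}\le Ce^{-c(s-v)\sin^2q}$. This bound and its square both sum to at most $Cw(q)^2$ over $0\le s-v\le t$. In particular $I_0\le Cw(q_1)$.

In (S6), the terms with $v\in\mathcal R$ are martingale differences. By the inequalities of Burkholder and Minkowski, they contribute at most $Cw(q)I_{l-1}$ to $I_l$. By Young's convolution inequality, the other terms contribute at most $C|\sin q|\,w(q)^2I_{l-1}$. Hence $I_l\le Cw(q_{l+1})I_{l-1}$.

For $l=n$ we have $q=0$, so only martingale differences remain, and $\|\Theta_n(t)\|_p\le CI_{n-1}$. Therefore
$$\|\hat\kappa_n(k)\|_p\le C\prod_{l=1}^nw(q_l).$$

*Step 3 (summation).* Since $K$ is odd, $|\sin q|$ runs through the values $|\sin(\pi h/K)|$, $h\in\mathbb Z_K$. Thus
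$$K^{-1}\sum_qw(q)^2\le C\lambda(t).\tag{S7}$$
The map $k\mapsto(q_1,\dots,q_n)$ is a bijection. By Parseval and Minkowski, $\big\|\sum_x\kappa_n(x)^2\big\|_{p/2}\le C\lambda(t)^n$.

For fixed $u$, the squared $L^2$ norm of $\Phi_{N,n}$ is $\sum_jc_j^2/\binom Nj\le CN^{-n}\sum_x\kappa_n(x)^2$. Apply hypercontractivity in $\omega$, and then take the $L^p$ norm in $u$. ∎

The next lemma turns a crude bound at one depth into an accurate expansion at a greater depth.

**Lemma 4 (Amplification).** *Fix a query and an integer $N_0$ with $\gamma=\lambda(t)/N_0\le1/16$. Suppose that $\mathrm{exc}_N(2)\le(\lambda(t)/N)^{20}$ for all $N\ge N_0$. Then, for $D\le9$ and $2\le p\le b\le N/N_0$,*
$$\Psi_N=1+\sum_{n=1}^D\Phi_{N,n}+r_1+r_2+r_3,$$
*where $\|r_1\|_1+\|r_2\|_2^2\le C\gamma^{20}$ and $\|r_3\|_p\le2(p/b)^{(D+1)/2}$.*

*Proof.* *Step 1 (changing depth).* For $N'\ge N$, let $\mathcal T$ be the operator $\mathbb E_{\mathbb Q}[\,\cdot\mid u,H_{N'}]$ on functions of $(u,H_N)$. By symmetry,
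$$\mathcal Te_j^N=\binom Nj\binom{N'}j^{-1}e_j^{N'} .$$
So $\mathcal T$ preserves degrees and maps $\Phi_{N,n}$ to $\Phi_{N',n}$. In degree $n$, its singular values are at most $(N/N')^{n/2}$. They are at least $3^{-n/2}>2^{-8}$ when $N'=2N$, $N\ge16$ and $n\le9$. The definition of $\Psi$ also gives
$$\|\Psi_{N'}-\mathcal T\Psi_N\|_1\le\Pr(G_N^c).\tag{S8}$$

*Step 2 (truncation preserves low degrees).* For $N\ge N_0$ put
$$F_N=\min\{\Psi_N,2\},\qquad d_N=\Big\|\sum_{n=0}^D(\Pi_nF_N-\Phi_{N,n})\Big\|_2 .$$
By the hypothesis, (S1) and (S8), we have $\|F_{2N}-\mathcal TF_N\|_1\le C(\lambda/N)^{20}$. Both functions take values in $[0,2]$, so their $L^2$ distance is at most $C(\lambda/N)^{10}$. Step 1 now gives
$$d_N\le2^8\big(d_{2N}+C(\lambda/N)^{10}\big).$$
For $N\ge t$, (S5) and the bound $\Psi_N\le2^t$ give $d_N\le\|\Psi_N-F_N\|_2\le2^{t/2}(\lambda/N)^{10}$. Hence $2^{8h}d_{2^hN_0}\to0$ as $h\to\infty$. Iterating the displayed inequality yields $d_{N_0}\le C\gamma^{10}$, with $C$ independent of $t$.

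*Step 3 (the expansion).* Let $\mathcal T$ pass from depth $N_0$ to depth $N$. Set
$$r_1=\Psi_N-\mathcal TF_{N_0},\qquad r_2=\mathcal T\sum_{n=0}^D(\Pi_nF_{N_0}-\Phi_{N_0,n}),\qquad r_3=\mathcal T\sum_{n>D}\Pi_nF_{N_0}.$$
The hypothesis, (S1) and (S8) bound $r_1$. Step 2 bounds $r_2$. Hypercontractivity, Step 1 and $F_{N_0}\le2$ bound $r_3$. ∎

**Proof of Proposition 1.** We use induction on $t$. The constants below do not depend on $g_*$, which is chosen small at the end. For $t=1$ we have $\Psi_N\le2$, so there is nothing to prove.

*Step 1 (blocks).* Let $t\ge2$ and $g\le g_*$. Put
$$b=\lfloor g^{-1/20}\rfloor,\qquad B=b^4,\qquad\beta=1+\frac1{2B},\qquad N_1=\lfloor N/2\rfloor,\qquad p=500 .$$
Split the $t$ steps into $\min\{t,B\}$ blocks of nearly equal length. We claim that each block satisfies
$$\mathrm{exc}'_{N_1}(\beta)\le Cb^{-16}g^{20}+Cg^{25}.\tag{S9}$$

*Step 2 (proof of the claim).* Suppose first that $t\ge B$. A block has length $t'\le2t/B<t$, so $\lambda(t')\le2\lambda(t)/b^2$. With $N_0=\lfloor N/(2b)\rfloor$, this gives
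$$\gamma=\lambda(t')/N_0\le8g/b\le g_* .$$
The induction hypothesis allows us to apply Lemma 4 to the block, at depth $N_1\ge bN_0$ and with $D=9$.

Divide the tolerance $1/(2B)$ equally among $\sum_{n\ge1}\Phi_{N_1,n}$, $r_2$ and $r_3$. Use $(|x|-e)_+\le|x|^h/e^{h-1}$, with $h=2$ for $r_2$ and $h=p$ for the other two. By Lemma 3,
$$\mathrm{exc}'_{N_1}(\beta)\le CB\gamma^{20}+C(Bg^{1/2})^p+C(Bb^{-5})^p .$$
This implies (S9).

If $t<B$, each block has one step. Then $\Psi'_{N_1}$ equals $1$ or $1+uH'_{N_1}(0)/N_1$. Hence $\|\Psi'_{N_1}-1\|_p\le Cg^{1/2}$, and (S9) follows in the same way.

*Step 3 (composition).* Let $E_i$ be the event that the first $i$ blocks together leave no site more than $N_1$ times. On $E_{i-1}$, at least $N_1$ of the first $N$ arrows at each site are unused when block $i$ begins. So $H_N$ is determined by the past and $\mathcal A'_{N_1}$.

Apply Lemma 2 and (S4) with $Z=H_N$, noting that $\beta^B<2$. By (S1), each $G'_{N_1}$ and the last $E_i$ fail with probability at most $Cg^{25}$. Therefore
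$$\mathrm{exc}_N(2)\le CB\big(b^{-16}g^{20}+g^{25}\big)\le C\big(b^{-12}+g^4\big)g^{20}.$$
This is at most $g^{20}$ when $g_*$ is small enough. ∎

### A.4 Theorem 1: pooling hides the event

**Reduction to the walk.** Run the walk for $\lfloor(T+S)K^2\rfloor$ steps, and let $Z=(n_x)$ be its departure counts. Reveal step $s\le TK^2$ when $\lfloor\rho^2s\rfloor>\lfloor\rho^2(s-1)\rfloor$. Among $m$ consecutive steps, fewer than $\rho^2m+1\le m$ are revealed, so this defines a query $U$.

By Donsker's theorem, the rescaled sums of revealed steps and of all steps converge jointly. The limit is a pair of Brownian motions with variances $\rho^2$ and $1$ and covariance $\rho^2$ per unit time. Divide the first by $\rho$ and add independent uniform starting points. This produces $(X,L^Y)$ as a weak limit, with the first coordinate built from $U$ and the second from $Z$.

Total variation is lower semicontinuous under weak convergence. It therefore suffices to bound $\limsup_K\delta_K$, where $\delta_K$ is the distance from $\mathrm{Law}(U,Z)$ to the product of its marginals.

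**Part (i).** We may assume that $S$ is large. We may also assume that $T$ is an integer, by enlarging the query and reducing $S$ by less than one. Split $U$ into $U_1,\dots,U_T$ along blocks of $K^2$ steps.

*Step 1 (a Hellinger chain rule).* Put
$$\Lambda_i=\frac{\Pr(U_i\mid U_{<i},Z)}{\Pr(U_i)},\qquad\xi_i=\sqrt{\Lambda_i}-1 .$$
Let $\mathbb E_i$ average over a fresh uniform value of $U_i$, with $(U_{<i},Z)$ held fixed. Set $h_i=\mathbb E\,\mathbb E_i\xi_i^2$ and $h=\sum_ih_i$. Thus $h_i$ is the squared Hellinger distance between $\mathrm{Law}(U_{\le i},Z)$ and $\mathrm{Law}(U_{<i},Z)\otimes\mathrm{Law}(U_i)$.

The true conditional law of $U_i$ has density $(1+\xi_i)^2$, and $\mathbb E_i\xi_i\le0$. Write $\bar\xi_i=\min\{\xi_i,1\}$. Given $(U_{<i},Z)$, we then have three bounds:

- the probability that $\xi_i>1$ is at most $4\mathbb E_i\xi_i^2$;
- the mean of $\bar\xi_i$ is at most $\mathbb E_i(\xi_i+3\xi_i^2)\le3\mathbb E_i\xi_i^2$;
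- the second moment of $\bar\xi_i$ is at most $4\mathbb E_i\xi_i^2$.

Now $\delta_K=\mathbb E(1-1/\prod_i\Lambda_i)_+$, and $1-1/\prod_i\Lambda_i\le\sum_i\log\Lambda_i\le2\sum_i\xi_i$. Splitting $\sum_i\bar\xi_i$ into its compensator and a martingale gives
$$\delta_K\le10h+4\sqrt h.\tag{S10}$$

*Step 2 (restarting before a block).* Fix $i$ and put
$$\ell=T+S-i,\qquad a=\min\{i-1,\lfloor\ell^{1/20}\rfloor\}.$$
Restart the walk $a$ blocks before block $i$. Through Step 5, all notation refers to the restarted walk, which has at least $\ell K^2$ steps.

Its query $U=(U^{\rm old},U^{\rm new})$ has length $t=(a+1)K^2$, and $U^{\rm new}$ is the original $U_i$. Take $N=\lfloor c_*\ell K\rfloor$, so that $g\le C\ell^{-19/20}$. By (S3), the event $E=\{\min_xn_x>N\}$ fails with probability at most $Ce^{-c\ell}$.

Let $\varphi=\Pr(U=u\mid Z)/\Pr(U=u)$, and let $\varphi^{\rm old}$ be its average over $u^{\rm new}$. The discarded past is independent of the restarted walk, so data processing gives $h_i\le\|\sqrt\varphi-\sqrt{\varphi^{\rm old}}\|_2^2$. Also, $\sqrt{\varphi^{\rm old}}$ is the $L^2$ norm of $\sqrt\varphi$ in $u^{\rm new}$. By the triangle inequality,
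$$h_i\le4\|\sqrt\varphi-\zeta\|_2^2\qquad\text{for every function }\zeta\text{ of }(u^{\rm old},Z).\tag{S11}$$

*Step 3 (linearization).* By Lemma 1,
$$\big\|\varphi-\mathbb E_{\mathbb Q}[\Psi_N\mid u,Z]\big\|_1\le\Pr(G_N^c)+2\Pr(E^c).$$
Proposition 1 allows us to apply Lemma 4 with $D=1$, $p=2$, $N_0=\lceil\lambda(t)g^{-1/10}\rceil$ and $b=N/N_0$. Since $g^{9/5}\le C\ell^{-5/3}$, we obtain
$$\varphi=1+\alpha+r+r',\qquad\alpha=\mathbb E_{\mathbb Q}[\Phi_{N,1}\mid u,Z],\qquad\|r\|_2^2+\|r'\|_1\le C\ell^{-5/3}.$$
We use two elementary bounds: $|\sqrt{x_+}-\sqrt{y_+}|^2\le|x-y|$, and $|\sqrt{(1+y)_+}-1-y/2|\le C\min\{y^2,|y|\}$. They give
$$(\sqrt\varphi-1-\alpha/2)^2\le C(\alpha^4+r^2+|r'|).$$
By Lemma 3, $\|\alpha\|_4^4\le Cg^2$.

Hidden steps contribute nothing to $\kappa_1$, so
$$\Phi_{N,1}=\frac1N\sum_xH_N(x)\sum_{s\in\mathcal R}u_s\,\pi_s(x),\qquad\pi_s(x)=\Pr(W_{s-1}=x\mid U=u).$$
Here $\pi_s$ depends only on the revealed steps before $s$. Split $\alpha=\alpha^{\rm old}+\alpha^{\rm new}$ according to the location of $s$. Taking $\zeta=1+\alpha^{\rm old}/2$ in (S11) gives
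$$h_i\le C\ell^{-5/3}+C\|\alpha^{\rm new}\|_2^2 .$$

*Step 4 (nonzero frequencies).* Write $\pi_s=1/K+\tilde\pi_s$. The terms $u_s\tilde\pi_s$ are orthogonal, and the $H_N(x)$ are independent with variance $N$. By Parseval, the part of $\alpha^{\rm new}$ that comes from $\tilde\pi_s$ has squared norm at most
$$\frac1{NK}\sum_{aK^2<s\le(a+1)K^2}\ \sum_{q\ne0}|\cos q|^{2z(0,s-1)}\le\frac{CKe^{-ca}}N\le\frac{Ce^{-ca}}\ell .$$
We used $|\sin q|\ge2/K$ for $q\ne0$, and (S7) with $t=K^2$.

The part that comes from $1/K$ has norm at most $\|\mathbb E[V\mid Z]\|_2$, where $V=N^{-1}\sum_xH_N(x)$. This is because the sum of the new revealed steps has $L^2$ norm at most $K$.

*Step 5 (the zero frequency).* We show that
$$\limsup_{K\to\infty}\|\mathbb E[V\mid Z]\|_2\le C/\ell.\tag{S12}$$
Since $\|V\|_4\le C$, the contribution of $E^c$ is at most $Ce^{-c\ell}$.

Let $\sigma_x$ be the sum of the arrows used at $x$. Condition on all the variables $(n_x,\sigma_x,\omega_{x,n_x})$. By Lemma 1, the first $n_x-1$ arrows at $x$ are then exchangeable. So on $E$ the conditional mean of $V$ is
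$$\sum_x\frac{\sigma_x-\omega_{x,n_x}}{n_x-1}.$$

Let $k_x$ count the crossings of the edge $\{x,x+1\}$. Let $\nu$ be the winding number of the walk up to its last visit to $0$. The net flow across every edge is $\nu+O(1)$, so
$$\sigma_x=\tfrac12(k_x-k_{x-1})+\nu+O(1),\qquad n_x=\tfrac12(k_x+k_{x-1})+O(1).$$
With $y_x=(k_x-k_{x-1})/(k_x+k_{x-1})$, the conditional mean becomes
$$\sum_xy_x+\nu\sum_x\frac1{n_x-1}+O(K/N).$$
Reversing the walk up to its last visit to $0$ preserves its law and $Z$, and changes the sign of $\nu$. Hence the middle term has mean zero given $Z$. The last term is $O(1/\ell)$.

For the first term, keep $T$ and $S$ fixed. By Hoeffding's inequality and a union bound, outside an event of probability $o(K^{-2})$ we have $|\nu|\le K^{0.1}$, and $|\sigma_x|\le n_x^{0.55}$ whenever $n_x>N$. On $E$, these bounds give $\max_x|y_x|\le K^{-2/5}$ for large $K$. Around the cycle,
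$$\sum_x\operatorname{artanh}y_x=\tfrac12\sum_x\log(k_x/k_{x-1})=0 .$$
Thus $|\sum_xy_x|\le\sum_x|y_x|^3\le K^{-1/5}$. On the exceptional event, $|\sum_xy_x|\le K$. This proves (S12).

*Step 6 (summing over blocks).* We have shown that
$$\limsup_K h_i\le C\ell^{-5/3}+Ce^{-ca}/\ell .$$
The sum over $i$ is at most $CS^{-2/3}$. Now (S10) gives $\limsup_K\delta_K\le CS^{-1/3}$.

**Part (ii).** Take $c_S$ from (S2) and put $N=\lfloor c_SK\rfloor$. Choose $S_1$ so that the bound just proved is at most $c_S/4$ for every overhang of at least $S_1$.

Let block $1$ consist of the first $\lfloor(T-S_1)_+K^2\rfloor$ steps. It may be empty. Split the rest of the query window into $B$ nearly equal blocks. Let $E_0$ be the whole space. For $i\ge1$, let $E_i$ be the event that the walk after block $i$ leaves every site more than $N$ times. These events decrease, and $\Pr(E_{B+1})\ge c_S$.

Apply Lemma 2 with $\beta_1=1$ and $\beta_i=2$ for $i\ge2$. By the choice of $S_1$, we have $\eta_1\le c_S/4+o(1)$.

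For $i\ge2$, Lemma 1 applied to the restarted walk verifies the hypothesis of (S4). For large $K$, these blocks have $g\le C'B^{-1/2}$, where $C'$ depends only on $\rho$ and $S$. By Proposition 1 and (S1), their $\eta_i$ sum to $O(B^{-9})$. Fix $B$, independently of $T$, so that this sum is at most $c_S/4$.

Lemma 2 now gives
$$\sum_{u,z}\min\big\{p_{B+1},\ 2^B\Pr(u)\Pr(z)\big\}\ge c_S/2-o(1).$$
Since $p_{B+1}\le\Pr(u,z)$, it follows that $1-\delta_K\ge2^{-B-1}c_S-o(1)$. ∎

### A.5 Theorem 2: pooling keeps the event

For $d\ge3$, the theorem follows from Theorem 3 and (1). Let $d=2$ and $\tau=T+S$. We use two almost sure properties of planar Brownian motion $y$ on a fixed interval $[0,b]$; see also [7, Section 5].

- There are times $t_n\downarrow0$ with $y(0,t_n)\cap y(t_n,b)=\emptyset$ [16, Theorem 2.2].
- A point whose removal disconnects $y[0,b]$ is visited only once [17, Theorem 1.4].

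Call a path on $\mathbb T^2$ *good* if it never returns to its starting point and its lift has both properties for every rational $b\le\tau$. Almost surely, $Y$ is good.

*Step 1 (time stamps from masses).* Fix a measure $L$ with support $\Gamma$. For each open ball $O$ with rational center and radius, let $\mathcal D_O$ be the set of pairs $(t,p)$ with the following properties: $p\in O\cap\Gamma$, the set $\Gamma\setminus\{p\}$ is disconnected, and $t$ is the infimum of the $L$-masses of its components. These countably many sets depend only on $L$.

Let $y$ be any good path with occupation measure $L$, so that $\Gamma=y[0,\tau]$. Choose a rational $b<\min\{T,\tau/2\}$ such that the lift of $y[0,b]$ has diameter less than $1/2$. Choose $O\ni y_0$ disjoint from $y[b,\tau]$.

If $p\in O$ disconnects $\Gamma$, then it disconnects $y[0,b]$. Otherwise $\Gamma\setminus\{p\}$ would be a union of two connected sets that share $y_b$. So $p=y_t$ for a unique $t$, and $t<b$. The components of $\Gamma\setminus\{p\}$ are then $y[0,t)$ and $y(t,\tau]$, with masses $t$ and $\tau-t$. Hence $\mathcal D_O$ lies in the graph of $y$ on $[0,b]$.

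For large $n$, we have $y[0,t_n]\subset O$ and $y[0,t_n]\cap y[t_n,\tau]=\{y_{t_n}\}$. So $y_{t_n}$ disconnects $\Gamma$, and $\mathcal D_O$ contains a sequence whose times decrease strictly to zero.

*Step 2 (the test).* For every $O$ that admits such a sequence, fix one, $(s_n,p_n)$, with $s_1\le T$. This choice depends only on $L$. Define
$$R_n=\frac{(X_{s_n}-X_{s_{n+1}})-\rho\,(p_n-p_{n+1})}{\sqrt{s_n-s_{n+1}}},$$
using lifted increments of $X$ and a shortest representative of $p_n-p_{n+1}$. Let $G$ be a standard planar Gaussian. Let $A_O$ be the event that the frequency of $\{|R_n|\le1\}$ tends to $\Pr(\sqrt{1-\rho^2}\,|G|\le1)$.

Under the unconditional law of $X$, the $R_n$ are independent translates of $G$. Each lies in the unit disc with probability at most $\Pr(|G|\le1)$. By the strong law, $A_L=\bigcup_OA_O$ has probability zero.

Now condition on $Y=y$, and take $O$ from Step 1. The increments of $X-\rho Y$ are independent of $Y$, so the $R_n$ are i.i.d. copies of $\sqrt{1-\rho^2}\,G$. Thus $A_L$ has conditional probability one.

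This holds for every good $y$ with occupation measure $L$. So $\mathrm{Law}(X\mid L^Y=L)$ is singular to $\mathrm{Law}(X)$ for almost every $L$. The joint law therefore has no absolutely continuous part with respect to the product law. Hence $\delta=1$, and the indicator of a separating set has accuracy one. ∎

### A.6 Theorem 3: points separate twins

*Step 1 (a martingale representation).* Let $\psi(x)=\int a(\xi)e^{2\pi i\xi\cdot x}d\xi$. For a Schwartz function $f$, write $f_M=\sum_{j\in\mathbb Z^d}f(\cdot+Mj)$.

Consider one of the three paths, with window length $\tau$ and occupation measure $L$. Let $W_u$ be $M$ times its lifted displacement at time $u/M^2$, and put $n=\tau M^2$. By Poisson summation, (2) reads
$$\sqrt n\,\theta_M(L)=-\frac12\iint_{0<v<u<n}\Delta\psi_M(W_u-W_v)\,du\,dv-n\,\psi_M(0).$$
Itô's formula in $u$ and the stochastic Fubini theorem give
$$\sqrt n\,\theta_M(L)=\int_0^nV_u\cdot dW_u-\int_0^n\psi_M(W_n-W_v)\,dv,\tag{S13}$$
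where $V_u=\int_0^u\nabla\psi_M(W_u-W_v)\,dv$.

*Step 2 (short memory).* Let $h$ be $\psi$ or one of its first derivatives. Since $a$ vanishes near zero, $h=\frac12\Delta f$ for a Schwartz function $f$. Both $f_M$ and $\nabla f_M$ are bounded in $L^\infty$ and in $L^2$ of the torus of side $M$, uniformly in $M\ge1$. The heat kernel on that torus is at most $C(v^{-d/2}+M^{-d})$. Itô's formula for $f_M(W)$ therefore gives, for $0\le r\le r'\le n$,
$$\mathbb E\Big(\int_r^{r'}h_M(W_v)\,dv\Big)^2\le C(1+r)^{1-d/2}+C(1+\tau)M^{2-d}.\tag{S14}$$
This is where we use $d\ge3$.

By time reversal and (S14), the last term of (S13) is bounded in $L^2$. Put
$$V^r_u=\int_{(u-r)_+}^u\nabla\psi(W_u-W_v)\,dv .$$
We have $\nabla\psi_M\to\nabla\psi$ boundedly and pointwise. Together with (S14) and the Itô isometry, this gives
$$\limsup_{M\to\infty}\ \mathbb E\Big(\theta_M(L)-n^{-1/2}\int_0^nV_u^r\cdot dW_u\Big)^2\le C(1+r)^{1-d/2}.\tag{S15}$$

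The same estimate on $\mathbb R^d$ shows that $V^\infty(W)=\int_0^\infty\nabla\psi(W_v)\,dv$ exists as an $L^2$ limit. Its $l$th coordinate equals $-f(0)-\int_0^\infty\nabla f(W_v)\cdot dW_v$, where $\frac12\Delta f=\partial_l\psi$. Hence $\sigma^2=\mathbb E|V^\infty|^2>0$.

*Step 3 (the Gaussian limit).* For all three paths together, take the increments of $W$ and of $\int V^r\cdot dW$ over unit intervals. After time $r$, they form a stationary, square-integrable sequence of martingale differences with finite range of dependence. The central limit theorem for such sequences applies.

The stochastic integrals are uncorrelated with the increments of the paths, because $\nabla\psi$ is odd and so $\mathbb EV^r_u=0$. Their Gaussian limit is therefore independent of any fixed finite set of increments of $X,Y,Y'$. By $L^1$ approximation, it is independent of any fixed function of all the increments.

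Let $r\to\infty$ and use (S15). With the same asymptotic independence,
$$\big(\theta_M(L^X),\theta_M(L^Y),\theta_M(L^{Y'})\big)\Rightarrow(G^X,G^Y,G^{Y'}).$$
The limit is centered Gaussian with variances $\sigma^2$, and $G^{Y'}$ is independent of the other two coordinates. Let $W,\tilde W$ be $\rho$-correlated Brownian motions. The remaining covariance is
$$\varkappa=\sqrt{\frac T{T+S}}\ \rho\,\mathbb E\big[V^\infty(W)\cdot V^\infty(\tilde W)\big]=\sqrt{\frac T{T+S}}\ \sum_{k\ge0}\rho^{k+1}\|V^\infty_{(k)}\|_2^2>0,$$
where $V^\infty_{(k)}$ is the component of $V^\infty$ in the $k$th Wiener chaos.

*Step 4 (many scales).* The cosine margin in Theorem 3 equals $J^{-1}\sum_jD_j$, where
$$D_j=\cos\big(\theta_{M_j}(L^X)-\theta_{M_j}(L^Y)\big)-\cos\big(\theta_{M_j}(L^X)-\theta_{M_j}(L^{Y'})\big).$$
Each $D_j$ is a function of the increments of the three paths. Choose $M_1,\dots,M_J$ large in succession. By Step 3, the law of $(D_j)$ can be made arbitrarily close, in the weak topology, to that of i.i.d. variables in $[-2,2]$ with mean
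$$\mu=e^{-\sigma^2}(e^{\varkappa}-1)>0 .$$
For those variables, Hoeffding's inequality bounds the probability of a nonpositive sum by $e^{-J\mu^2/8}$. That event is closed. By the portmanteau theorem, suitable scales give error at most $2e^{-J\mu^2/8}$. ∎

## B Scope and outlook

**The two open cases.** Theorem 1 needs $S>0$ because the last blocks of the query are masked only by the overhang. We do not know whether $\delta(T,0)<1$ in dimension one. In dimension two, Theorem 2 uses the path of the query, and the short-memory estimate (S14) is unavailable. We do not know whether two planar occupation measures suffice.

**The model.** The results concern exact Brownian readings in continuous time. The upper bounds of Theorem 1 persist under any further processing of the query or of the occupation measure. Theorems 2 and 3 rely on fine spatial scales and make no claim about sensors with a fixed sampling rate.
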